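# OPTIMAL DISTRIBUTIONS OF NONLINEAR FUNCTIONALS WITH A GAUSSIAN LINEAR TERM: SIZE OF THE SUPPORT AND APPROXIMATION IN N POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a nonlinear, possibly nonconvex, functional of a distribution on a compact set in dimension $n$, under $m$ linear constraints. The objective contains a linear term given by a Gaussian field of smoothness $r$. Its curvature is bounded above by the squared Sobolev norm of order $-(n+s)/2$, where $s>0$; for $s<2$ the model case is the kernel $-|x-y|^s$. Almost surely, the optimal distribution has finite support if $r<s$, and its support has box dimension at most $r-s$ otherwise.

Suppose further that $s<r\le\min(2,s+n)$, that the curvature has a matching lower bound, that the data are regular and strictly feasible, and that the optimum is not confined to the boundary. Then the dimension is exactly $r-s$, and the least error of a feasible distribution on $N$ points is $N^{-r/(r-s)+o(1)}$. Neither exponent depends on $n$ or $m$. For $r\le\min(2,s+n)$, the dimension formula is also proved for Riesz and Coulomb energies ($-n<s\le0$), in the interior and without constraints.

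## 1. INTRODUCTION

This paper asks how many points are needed to represent the solution of an optimization problem over distributions. The problem is

$$\min\; J_v(H)=\Psi(H)+\int_X v(x)\,dH(x) \tag{1}$$

over the set

$$G=\Big\{H:\ \int_X f^i(x)\,dH(x)\le 0,\ i=\overline{1,m};\ \int_X dH(x)=1\Big\}, \tag{2}$$

where $H$ is a nonnegative measure on a compact set $X$ in dimension $n$.

For linear $\Psi$ the answer is classical: some solution has at most $m+1$ support points [2]. Gaivoronski [1] extended the duality relations of the linear problem to nonlinear $\Psi$, but this bound has no counterpart in his extension. His algorithm stores one more point at every iteration, and he ends with heuristics for finding the best approximation in $N$ points. The quantity behind these heuristics is

$$\varepsilon_N=\inf\{J_v(H):\ H\in G,\ H \text{ has at most } N \text{ support points}\}-\min_G J_v .$$

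The support cannot be restricted for all $v$, because for differentiable convex $\Psi$ every feasible distribution is optimal for some $v$. We therefore take $v$ at random.

One line of earlier work bounds the number of points from above. For convex problems, linearization methods give errors of order $1/N$ [3,4], and geometric rates are known when the solution is assumed to be finitely supported and nondegenerate [5]. The idea that Gaussian noise pushes a least-squares solution onto a finite-dimensional face goes back to Tsirelson [6]. Its dimension can be estimated by Stein's integration by parts [7,8,9]. For mixture likelihoods, generic nondegeneracy is studied in [10], and the curvature of the optimal value is used to count atoms in [11].

A second line bounds the support from below. Balagué, Carrillo, Laurent and Raoul [12] showed that local minimizers of an interaction energy with a repulsive singularity of order $s<2$ have dimension at least $2-s$.

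Exact results are available for one problem on the line. If $\Psi(H)=\frac12\int H(t)^2dt$, the optimal distribution function is the truncated slope of the convex minorant of $v$. This minorant also solves the inviscid Burgers equation. Up to a parabola, the results are as follows. The support is discrete for Brownian $v$ [13], and Sinai [14] found dimension $1/2$ for integrated Brownian motion. She, Aurell and Frisch [15] predicted that for integrated fractional Brownian motion the dimension is the Hurst index. Handa [16] proved the lower bound and Molchan [17] the upper bound.

We show that these values are instances of one law, which holds in every dimension, for nonquadratic and nonconvex functionals, and under constraints. Let $r$ be the smoothness of the Gaussian term and $s>0$ the order of $\Psi$, both defined in Section 2. The Burgers problem has $n=s=1$. Almost surely:

| Range | Optimal distribution | $\varepsilon_N$ |
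|---|---|---|
| $r<s$ | finite support | $0$ for large $N$ |
| $r=s$ | support of box dimension $0$ | not determined |
| $s<r\le\min(2,s+n)$ | support of dimension $r-s$ | $N^{-r/(r-s)+o(1)}$ |
| $s+n<r\le2$ | has a density in the interior | $N^{-1-s/n+o(1)}$ |

The first two rows need only continuous data and an upper bound on the curvature of $\Psi$ (Theorem 1). The last two also need a lower bound on the curvature, regularity of the data and strict feasibility. They apply when the optimum gives mass to the interior of $X$, which is automatic on a torus (Theorem 3). The restriction $r\le2$ cannot be dropped.

Theorem 4 treats the singular kernels $-n<s\le0$ without constraints. For the classical obstacle problem with $n\ge2$ and a Gaussian obstacle of smoothness $r\le2$, it gives interior support dimension $n-2+r$. We know of no earlier result of this kind for $n>1$.

The main new step is to apply Stein's identity one frequency at a time, with weights taken from $\Psi$. The weighted sum bounds the number of separated support points at every scale.

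## 2. THE FUNCTIONALS AND THE RANDOM TERM

We regard $X$ as a compact subset of the torus $\mathbb T=R^n/Z^n$, with interior $X^\circ$. A compact subset of $R^n$ is first scaled to diameter less than $1/2$. Functions on $\mathbb T$ are identified with periodic functions on $R^n$. Throughout, $v$ and $f^i$ are continuous on $\mathbb T$ and $G\neq\emptyset$. In Sections 3–5, $s>0$ and $\Psi$ is weakly continuous on the set $\mathcal P$ of distributions on $X$. The letters $c,C$ denote positive constants which may change from line to line.

For $k\in Z^n$ put $\langle k\rangle=(1+|k|^2)^{1/2}$ and $t_k(x)=\cos2\pi k\cdot x+\sin2\pi k\cdot x$. The $t_k$ form an orthonormal basis of $L^2(\mathbb T)$. For a signed measure $\nu$ with Fourier coefficients $\hat\nu(k)$, write $\nu[k]=\int t_k\,d\nu$ and

$$\|\nu\|^2=\sum_k\kappa_k\,\nu[k]^2=\sum_k\kappa_k|\hat\nu(k)|^2,\qquad \kappa_k=\langle k\rangle^{-n-s}. \tag{3}$$

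This is the Sobolev norm of order $-(n+s)/2$. For $0<s<2$, summation of the series gives $\|\delta_x-\delta_y\|^2\le C|x-y|^s$. If $\nu$ has total mass zero, let $|\nu|_*$ be the supremum of $\int\phi\,d\nu$ over 1-Lipschitz functions $\phi$.

When $H\pm\nu\in\mathcal P$, put $\Delta_\nu\Psi(H)=\Psi(H+\nu)+\Psi(H-\nu)-2\Psi(H)$. We use three conditions, and say that $\Psi$ has *order* $s$ if all three hold.

**A.** $\Delta_\nu\Psi(H)\le L\|\nu\|^2$ for some $L>0$.

**B.** $\Delta_\nu\Psi(H)\ge c_0\|\nu\|^2-L_1|\nu|_*^2$ for some $c_0,L_1>0$.

**C.** For every compact $Y\subset X^\circ$ there is a smooth $\eta:\mathbb T\to[0,1]$, supported in $X^\circ$ and equal to 1 near $Y$, with the following property. If $H^h$ is the image of $H$ under $x\mapsto x+\eta(x)h$, then

$$\Psi(H^h)+\Psi(H^{-h})-2\Psi(H)\le C|h|^2$$

for all small $h\in R^n$, uniformly in $H\in\mathcal P$.

**Examples.** Let $K_s(x)$ be $-|x|^s$ for $0<s<2$, $-\log|x|$ for $s=0$, and $|x|^s$ for $-n<s<0$. If $\nu$ has mass zero and is carried by $X\subset R^n$, then

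$$c\|\nu\|^2\le\iint K_s(x-y)\,d\nu\,d\nu\le C\|\nu\|^2. \tag{4}$$

Indeed, the integral is a positive multiple of $\int_{R^n}|\omega|^{-n-s}|\hat\nu(\omega)|^2d\omega$. Zero mass and compact support give $|\hat\nu(\omega)|\le C|\omega|\,\|\nu\|$ for $|\omega|\le1$. Sobolev norms on $R^n$ and on $\mathbb T$ are equivalent for measures carried by $X$.

(a) The functional $\iint K_s(x-y)\,dH\,dH$ has order $s$ for $0<s<2$. Up to a linear term it is the energy distance to a fixed distribution. Conditions A and B follow from (4). Condition C holds because the second derivatives in $h$ of $K_s(x-y+(\eta(x)-\eta(y))h)$ are $O(|x-y|^s)$.

(b) On an interval, $\int_a^b\phi(t,H(t))\,dt$ has order 1 if $\phi$ is smooth and $\partial_2^2\phi>0$. Here $H(t)$ is the distribution function. Use (4) with $s=1$, and substitute $t=x+\eta(x)h$ to check C. For $\phi=H^2$, minimization amounts to maximizing the mean life of two independent identical components in parallel.

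(c) On $X=\mathbb T$, the functional $\|H\|^2$ has order $s$ for every $s>0$. Take $\eta=1$.

(d) To any of these one may add a $C^\infty$ function of finitely many integrals $\int g\,dH^{\otimes p}$ with $g\in C^\infty$. Its second variation is bounded by both $C\|\nu\|^2$ and $C|\nu|_*^2$, and it is smooth in $h$. The sum need not be convex.

The linear term is

$$v=q+\sigma\xi_r,\qquad \xi_r=\sum_k\langle k\rangle^{-r-n/2}g_kt_k. \tag{5}$$

Here $r,\sigma>0$, the function $q$ is fixed and continuous, and the $g_k$ are independent standard normal variables. Thus $\xi_r$ is the periodic Matérn field of smoothness $r$.

Let $B_j=\{k:2^{j-1}<\langle k\rangle\le2^j\}$ for $j\ge0$. For every real $\alpha$ we have the Salem–Zygmund estimate [18]

$$\mathbb E\max_x\Big|\sum_{k\in B_j}\langle k\rangle^{-\alpha-n/2}g_kt_k(x)\Big|\le C\,2^{-j\alpha}\sqrt{j+1}. \tag{6}$$

To see this, note that the variance at each point is at most $C2^{-2j\alpha}$. By Bernstein's inequality, the maximum is at most twice the maximum over $C2^{jn}$ grid points.

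For $0<\rho\le2$, let $\Lambda^\rho$ be the class of continuous functions on $\mathbb T$ such that

$$|\phi(x+h)+\phi(x-h)-2\phi(x)|\le C|h|^\rho$$

for all $x,h$. The second difference of a trigonometric polynomial with frequencies in $B_j$ is at most $C(2^j|h|)^\rho$ times its maximum modulus. So (6) shows that almost surely $\xi_r$ is continuous and lies in $\Lambda^\rho$ for every $\rho<\min(r,2)$.

## 3. BOUNDING THE SUPPORT USING THE CURVATURE OF THE OPTIMAL VALUE

For $H\in G$, let $T(H)$ be the space of signed measures $\nu=\phi H$ with $\phi$ bounded and

$$\int d\nu=\int f^1d\nu=\dots=\int f^md\nu=0 .$$

For such $\nu$ we have $H\pm\tau\nu\in G$ when $\tau$ is small. Put

$$D_R(H)=\sum_{\langle k\rangle\le R}\ \sup_{0\ne\nu\in T(H)}\frac{\kappa_k\,\nu[k]^2}{\|\nu\|^2},$$

where an empty supremum is zero. This quantity counts the directions of reweighting that are visible at frequencies up to $R$.

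**Lemma 1**

Let A hold and let $v$ be given by (5). Almost surely, problem (1)–(2) has a unique solution $H^*$. For each integer $p\ge0$ there is a random variable $Z_p$ such that $D_{2^p}(H^*)\le Z_p$ almost surely and

$$\mathbb E Z_p\le \frac{CL}{\sigma}\sum_{j=0}^p2^{j(r-s)}\sqrt{j+1},\qquad C=C(n,r,s).$$

**Proof**

1\. Put $w_k=\sigma\langle k\rangle^{-r-n/2}$ and $V(g)=\min_GJ_v$. As a function of the single coordinate $g_k$, $V$ is concave and Lipschitz. It therefore has a second-order Taylor expansion at almost every point. By Fubini's theorem, almost every $g$ has this property for all $k$. Fix such a $g$, and let $e_k$ be the $k$-th coordinate vector.

If $H$ is optimal, then $V(g+\theta e_k)\le V(g)+\theta w_kH[k]$ for both signs of $\theta$. Hence

$$\partial_kV=w_kH[k]. \tag{7}$$

These numbers determine $H$, which proves uniqueness.

2\. Let $0\ne\nu\in T(H^*)$ and let $\tau$ be small. Both differences $J_v(H^*\pm\tau\nu)-J_v(H^*)$ are nonnegative. By A their sum is at most $L\tau^2\|\nu\|^2$, so each is at most this amount. Using $H^*+\tau\nu$ as a trial distribution, we get

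$$V(g+\theta e_k)\le V(g)+\theta\,\partial_kV+\theta\tau w_k\nu[k]+L\tau^2\|\nu\|^2 .$$

Take $\tau=-\theta w_k\nu[k]/(2L\|\nu\|^2)$ and let $\theta\to0$. This gives

$$-\partial_k^2V\ge\frac{w_k^2\,\nu[k]^2}{2L\|\nu\|^2}.$$

Since also $-\partial_k^2V\ge0$, it follows that

$$D_{2^p}(H^*)\le Z_p:=2L\sum_{\langle k\rangle\le2^p}\frac{\kappa_k}{w_k^2}\,(-\partial_k^2V).$$

3\. The function $\partial_kV$ is bounded and nonincreasing in $g_k$. Integrate by parts against the normal density and discard the singular part of its derivative, which has the favorable sign. We obtain $\mathbb E(-\partial_k^2V)\le-\mathbb E(g_k\partial_kV)$. By (7),

$$\mathbb EZ_p\le-2L\,\mathbb E\int_X\sum_{\langle k\rangle\le2^p}\frac{\kappa_k}{w_k}\,g_kt_k(x)\,dH^*(x).$$

Now $H^*$ has mass one and $\kappa_k/w_k=\sigma^{-1}\langle k\rangle^{-(s-r)-n/2}$. Apply (6) to each block with $\alpha=s-r$. ∎

Let $M_\ell(H)$ be the largest number of support points of $H$ whose mutual distances exceed $\ell$. The support is covered by $M_\ell(H)$ closed balls of radius $\ell$. Its upper box dimension is $\limsup_{\ell\to0}\log M_\ell(H)/\log(1/\ell)$.

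**Lemma 2**

There is a constant $C_0=C_0(n,s)$ such that, for $H\in G$, $0<\ell\le1/2$ and $R\ge C_0/\ell$,

$$M_\ell(H)\le m+1+2D_R(H).$$

**Proof**

1\. Take support points $x^1,\dots,x^M$ at mutual distances greater than $\ell$. Let $\nu^i$ be $H$ conditioned on the ball $B(x^i,\ell/4)$, and consider $\nu=\sum a_i\nu^i$ for $a\in R^M$.

Fix a smooth function $\phi$ equal to 1 on $B(0,1/4)$ and supported in $B(0,1/2)$. Put $\Phi(x)=\sum a_i\phi((x-x^i)/\ell)$, so that $\int\Phi\,d\nu=|a|^2$. The summands have disjoint supports. Hence the squared Sobolev norm of $\Phi$ of order $b$ is at most $C\ell^{n-2b}|a|^2$, first for integers $b\ge0$ and then, by interpolation, for all $b\ge0$. Taking $b=(n+s)/2$, we get by duality

$$\|\nu\|^2\ge c\,\ell^s|a|^2. \tag{8}$$

2\. For $R\ge1/\ell$, let $u$ be the uniform probability density on $B(0,1/(10R))$. Then $\hat u(k)\ge1/2$ for $|k|\le R$, and the functions $\nu^i*u$ have disjoint supports. Parseval's identity gives

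$$\sum_{|k|\le R}|\hat\nu(k)|^2\le4\sum_ia_i^2\|\nu^i*u\|_{L^2}^2\le CR^n|a|^2 .$$

Apply this with $2R,4R,\dots$ in place of $R$. Since $s>0$,

$$\sum_{\langle k\rangle>R}\kappa_k\nu[k]^2\le CR^{-s}|a|^2 .$$

If $C_0$ is large and $R\ge C_0/\ell$, comparison with (8) yields

$$\sum_{\langle k\rangle\le R}\kappa_k\nu[k]^2\ge\tfrac12\|\nu\|^2. \tag{9}$$

3\. The measures $\nu$ of this form which lie in $T(H)$ make up a space $E$ of dimension at least $M-m-1$. Let $(\mu^l)$ be a basis of $E$ which is orthonormal for the norm (3). For each $k$, the supremum of $\nu[k]^2/\|\nu\|^2$ over $E$ equals $\sum_l\mu^l[k]^2$. Multiply by $\kappa_k$, sum over $\langle k\rangle\le R$, and apply (9) to each $\mu^l$. We obtain $D_R(H)\ge\frac12\dim E$. ∎

**Theorem 1**

Let the hypotheses below hold.

1. $X$ is compact, $\Psi$ is continuous, and A holds with some $s>0$.
2. $v$ is given by (5) with any $r>0$, and $q,f^1,\dots,f^m$ are continuous.

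Then the optimal distribution $H^*$ is almost surely unique, and the following statements hold with $C=C(n,r,s)$.

1. If $r<s$, the expected number of support points of $H^*$ is at most $m+1+CL/\sigma$. In particular the support is almost surely finite.
2. For $0<\ell\le1/2$,
$$\mathbb E M_\ell(H^*)\le m+1+\frac{CL}{\sigma}\times\begin{cases}\log^{3/2}(1/\ell),&r=s,\\[2pt] \ell^{-(r-s)}\log^{1/2}(1/\ell),&r>s.\end{cases}$$
3. If $r\ge s$, the support almost surely has upper box dimension at most $r-s$.

**Proof**

Combine Lemmas 1 and 2, taking the least $p$ with $2^p\ge C_0/\ell$. This gives statement 2. If $r<s$, the sum in Lemma 1 is bounded in $p$, and statement 1 follows by monotone convergence as $\ell\to0$.

For statement 3, fix $\delta>r-s$. By Markov's inequality, the probabilities of the events $M_{2^{-j}}(H^*)>2^{j\delta}$ are summable in $j$. Apply the Borel–Cantelli lemma and let $\delta$ decrease to $r-s$. ∎

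**Remark.** For quadratic $\Psi$, the least-squares setting of [6] corresponds to $r=s/2$. Theorem 2 will show that for $s<2$ the threshold $r<s$ in statement 1 cannot be raised.

## 4. LOWER BOUNDS USING SHIFTS OF THE DISTRIBUTION

Nothing in this section is random. We adapt Nirenberg's method of translations [19] to nearly optimal distributions, so that it also applies to distributions on $N$ points. Write $\gamma(H)=J_v(H)-\min_GJ_v$. The constraints are called *strictly feasible* if some $\bar H\in\mathcal P$ has $\int f^id\bar H<0$ for all $i$.

**Lemma 3**

Let B and C hold, let the constraints be strictly feasible, and let $v,f^1,\dots,f^m\in\Lambda^\rho$ with $0<\rho\le2$. Fix a smooth $\zeta\ge0$ supported in $X^\circ$. There is a constant $C$ such that, for every $H\in G$, the measure $\mu=\zeta H$ satisfies

$$\sum_{k\in B_j}|\hat\mu(k)|^2\le C\,2^{j(n+s)}\big(2^{-j\rho}+\gamma(H)\big),\qquad j\ge0. \tag{10}$$

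If $\rho<n+s$, then also

$$\int\mu(B(x,\ell))\,d\mu(x)\le C\big(\ell^{\rho-s}+\ell^{-s}\gamma(H)\big),\qquad 0<\ell\le1/2. \tag{11}$$

**Proof**

1\. Take $\eta$ from condition C, with $Y$ the support of $\zeta$. For small $h$ put

$$H'=\tfrac12(H^h+H^{-h}),\qquad \nu=\tfrac12(H^h-H^{-h}).$$

Then $|\nu|_*\le|h|$. Apply B at $H'$, then C, then the assumption on $v$ and $f^i$. This gives

$$J_v(H')\le J_v(H)+C|h|^\rho-\tfrac{c_0}2\|\nu\|^2,\qquad \int f^idH'\le C|h|^\rho .$$

For a suitable $\theta=O(|h|^\rho)$, the distribution $H''=(1-\theta)H'+\theta\bar H$ lies in $G$. By B, the restriction of $\Psi$ to the segment from $H'$ to $\bar H$ becomes convex after adding $C\theta^2$. Since $J_v$ is bounded, $J_v(H'')\le J_v(H')+C\theta$. As $J_v(H'')\ge\min_GJ_v$, we conclude that

$$\|H^h-H^{-h}\|^2\le C\big(|h|^\rho+\gamma(H)\big). \tag{12}$$

2\. Let $\tau_h$ denote translation by $h$. Since $\eta=1$ near the support of $\zeta$, we have $\zeta H^h=\zeta\,\tau_hH$ for small $h$. Hence

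$$\tau_h\mu-\zeta H^h=\big(\zeta(\cdot-h)-\zeta\big)\,\tau_hH .$$

Multiplication by a smooth function $\phi$ is bounded for the norm (3), with operator norm at most $C\sum\langle k\rangle^{(n+s)/2}|\hat\phi(k)|$. The last display therefore has norm at most $C|h|\,\|H\|\le C|h|$. Together with (12) and $\rho\le2$, this yields

$$4\sum_k\kappa_k\sin^2(2\pi k\cdot h)\,|\hat\mu(k)|^2=\|\tau_h\mu-\tau_{-h}\mu\|^2\le C\big(|h|^\rho+\gamma(H)\big).$$

Take for $h$ each of the $n$ coordinate vectors multiplied by $2^{-j}/8$, and add. For $k\in B_j$ with $j\ge1$, the sum of the squared sines is bounded below by a positive constant. This proves (10) for large $j$. For the remaining $j$ it follows from $|\hat\mu(k)|\le\max\zeta$.

3\. Let $R=\lfloor1/(2\ell)\rfloor$, and let $F$ be the product of $n$ one-dimensional Fejér kernels of order $R$. Then $F\ge0$, and $F(x)\ge cR^n$ for $|x|\le\ell$. Its Fourier coefficients lie in $[0,1]$ and vanish unless $|k|_\infty<R$. Thus

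$$cR^n\int\mu(B(x,\ell))\,d\mu(x)\le\iint F(x-y)\,d\mu\,d\mu\le\sum_{|k|_\infty<R}|\hat\mu(k)|^2 .$$

If $\rho<n+s$, summing (10) bounds the right side by $C(R^{n+s-\rho}+R^{n+s}\gamma(H))$. This is (11). ∎

Step 3 is a standard device in the theory of irregularities of distribution [20].

The lower and upper *local dimensions* of $H$ at $x$ are the lower and upper limits of $\log H(B(x,\ell))/\log\ell$ as $\ell\to0$.

**Theorem 2**

Let the hypotheses below hold.

1. $\Psi$ is continuous and satisfies B and C with some $s>0$.
2. $v,f^1,\dots,f^m\in\Lambda^\rho$, where $s<\rho\le2$.
3. The constraints are strictly feasible.

Then:

1. If $\rho<s+n$, every optimal $H^*$ has lower local dimension at least $\rho-s$ at $H^*$-almost every point of $X^\circ$.
2. If $\rho>s+n$, every optimal $H^*$ has a locally square integrable density in $X^\circ$.
3. If $\rho<s+n$ and every optimal distribution gives positive mass to $X^\circ$, then $\varepsilon_N\ge cN^{-\rho/(\rho-s)}$ for all $N$.

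**Proof**

1\. Use (11) with $\gamma(H^*)=0$. For $\delta<\rho-s$, the $\mu$-measures of the sets $\{x:\mu(B(x,2^{-j}))>2^{-j\delta}\}$ are summable in $j$. By the Borel–Cantelli lemma, $\mu$ has lower local dimension at least $\rho-s$ almost everywhere. At points where $\zeta>0$, the local dimensions of $\mu$ and $H^*$ agree. Countably many choices of $\zeta$ cover $X^\circ$.

2\. In this case (10) is summable in $j$, so $\zeta H^*\in L^2$.

3\. The set of optimal distributions is compact. We can therefore choose one $\zeta$ with $\int\zeta\,dH^*>0$ for all of them. By compactness of $G$, there are $b,\gamma_0>0$ such that $\int\zeta\,dH\ge b$ whenever $H\in G$ and $\gamma(H)\le\gamma_0$.

If such an $H$ has at most $N$ support points, the left side of (11) is at least $b^2/N$ by the Cauchy–Schwarz inequality. Choose $\ell$ so that $C\ell^{\rho-s}=b^2/(2N)$, enlarging $C$ if needed to have $\ell\le1/2$. Then

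$$\gamma(H)\ge c\,\ell^s/N\ge cN^{-\rho/(\rho-s)} .$$

Distributions with $\gamma(H)>\gamma_0$ satisfy the same bound with $c=\gamma_0$. ∎

## 5. DIMENSION OF THE SUPPORT AND APPROXIMATION IN N POINTS

We first turn a covering of the support into a distribution on few points which satisfies the constraints exactly. The construction is a deterministic form of stratified sampling [21].

**Lemma 4**

Let A hold with $0<s<2$. If an optimal distribution $H^*$ has support of upper box dimension less than $\delta$, then $\varepsilon_N\le CN^{-1-s/\delta}$ for all large $N$.

**Proof**

For a large integer $M$ put $\ell=M^{-1/\delta}$. The support is covered by $M$ closed balls of radius $\ell$. Split $H^*$ into parts carried by these balls, and divide a part of mass $p$ into $\lceil pM\rceil$ equal pieces. This gives $H^*=\sum H_i$ with at most $2M$ terms. Each term has mass at most $1/M$ and is carried by one ball.

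Let $\mathcal K_i$ be the set of nonnegative measures on the intersection of that ball with $X$ which have the same mass and the same integrals of $f^1,\dots,f^m$ as $H_i$. It is compact and convex. Its extreme points have at most $m+1$ support points, since otherwise $m+2$ disjoint sets could be reweighted without changing these $m+1$ integrals.

We replace the $H_i$ one at a time. Let $H$ be the current distribution. By A and continuity, the function

$$H_i'\mapsto J_v(H-H_i+H_i')-\tfrac L2\|H_i'-H_i\|^2$$

is concave and continuous on $\mathcal K_i$. It therefore attains its minimum at an extreme point $H_i'$. Replacing $H_i$ by this point preserves feasibility, and increases $J_v$ by at most

$$\tfrac L2\|H_i'-H_i\|^2\le\frac L{2M^2}\max_{|x-y|\le2\ell}\|\delta_x-\delta_y\|^2\le CM^{-2}\ell^s .$$

The final distribution has at most $2(m+1)M$ points. Its error is at most $CM^{-1}\ell^s=CM^{-1-s/\delta}$. ∎

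We use two standard facts [22, Chapter 10] about a finite measure and a Borel set of positive measure.

(i) If the lower local dimension is at least $d$ almost everywhere on the set, then the set has Hausdorff dimension at least $d$.

(ii) If the set has upper box dimension at most $d$, then the upper local dimension is at most $d$ almost everywhere on it.

**Theorem 3**

Let the hypotheses below hold.

1. $\Psi$ is continuous and satisfies A, B and C with some $s>0$.
2. $v$ is given by (5) with $s<r\le2$, and $q,f^1,\dots,f^m\in\Lambda^\rho$ for every $\rho<r$.
3. The constraints are strictly feasible.

Put $d=\min(r-s,n)$, and let $S$ be the support of the optimal distribution $H^*$. Then almost surely:

1. At $H^*$-almost every $x\in X^\circ$,
$$\lim_{\ell\to0}\frac{\log H^*(B(x,\ell))}{\log\ell}=d .$$
If $r>s+n$, then $H^*$ has a locally square integrable density in $X^\circ$.
2. For every open $U\subset X^\circ$ which meets $S$, both $S\cap U$ and $S$ have Hausdorff and box dimension $d$.
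3. If $S$ meets $X^\circ$, then $\varepsilon_N=N^{-1-s/d+o(1)}$. For $r\le s+n$, and so always for $n\ge2$, this reads
$$\varepsilon_N=N^{-r/(r-s)+o(1)} .$$

**Proof**

By Theorem 1, almost surely $H^*$ is unique and $S$ has upper box dimension at most $d$. Almost surely also $v\in\Lambda^\rho$ for every $\rho<r$. Apply statements 1 and 3 of Theorem 2 with $\rho$ increasing to $s+d$. If $r>s+n$, apply its statement 2 with $\rho$ between $s+n$ and $r$.

Statement 1 now follows with the help of (ii). Statement 2 follows from (i), because $H^*(U)>0$. The upper bound in statement 3 is Lemma 4 with $\delta$ decreasing to $d$. ∎

**Remark.** On $X=\mathbb T$ the support always meets $X^\circ$. For any $X$ with nonempty interior it does so with positive probability. Indeed, the law of $\xi_r$ has full support in $C(\mathbb T)$, and under strict feasibility a sufficiently deep well of $v$ inside $X^\circ$ attracts mass.

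**Remark.** Algorithm 1a of [1] holds at most $N+m+1$ points after $N$ iterations. In the situation of statement 3, its feasible iterates therefore have error at least $N^{-1-s/d-o(1)}$. The same is true of every method which adds a bounded number of points per iteration, however it moves or reweights them. If instead $r<s$, a finite number of points holds the exact solution.

**Remark.** The series (5) can be replaced by other Gaussian fields. Suppose that the Cameron–Martin space of a continuous centered Gaussian field on $X$ contains the restrictions of all functions in the Sobolev space of order $r+n/2$. Its covariance then dominates that of $\sigma\xi_r$ for some $\sigma>0$. So it has the law of $\sigma\xi_r$ plus an independent continuous field, and Theorem 1 applies by conditioning. Theorem 2 uses only the regularity of the paths.

**Remark.** The assumption $r\le2$ cannot be dropped. Take $X=\mathbb T$, $m=0$, $q=0$, $\Psi=\frac12\|H\|^2$ and $2<s<r$. The kernel $K(x)=\sum\kappa_k\cos2\pi k\cdot x$ is of class $C^2$, so $K(x)\ge K(0)-C_1|x|^2$. The law of $v$ has full support in $C^2(\mathbb T)$. Hence, with positive probability, $v(x)\ge v(x^0)+C_1|x-x^0|^2$ for some $x^0$ and all $x$. On this event $x^0$ minimizes $v+K(\cdot-x^0)$. By convexity the optimal distribution is $\delta_{x^0}$, although $r-s>0$.

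## 6. RIESZ AND COULOMB ENERGIES

We now take $-n<s\le0$. Atoms have infinite energy, so approximation in $N$ points has no meaning and Lemma 2 is not available. The dimension formula nevertheless holds. In place of the second derivatives in Lemma 1 we use a finite shift of the Gaussian field.

**Theorem 4**

Let the hypotheses below hold.

1. $X\subset R^n$ is compact, with nonempty interior and diameter less than $1/2$, and $m=0$.
2. $\Psi(H)=\iint K_s(x-y)\,dH\,dH$, where $-n<s\le0$.
3. $v$ is given by (5) with $0<r\le\min(2,n+s)$, and $q\in\Lambda^\rho$ for every $\rho<r$.

Let $H_v$ be the optimal distribution and $S$ its support. Then almost surely:

1. Both local dimensions of $H_v$ equal $r-s$ at $H_v$-almost every point of $X^\circ$.
2. If $U$ is open, meets $S$ and has its closure in $X^\circ$, then $S\cap U$ has Hausdorff and box dimension $r-s$.

**Proof**

1\. Write $K=K_s$, and note that $K(x-y)\ge0$ for $x,y\in X$. For every continuous $v$, a minimizer exists by lower semicontinuity and is unique by (4). It has finite energy. Put

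$$W=2K*H_v+v-\lambda,$$

with the constant $\lambda$ chosen so that $\int W\,dH_v=0$. For every $\chi\in\mathcal P$ of finite energy and $0\le\alpha\le1$,

$$J_v((1-\alpha)H_v+\alpha\chi)=J_v(H_v)+\alpha\int W\,d\chi+\alpha^2\Psi(\chi-H_v). \tag{13}$$

Hence $\int W\,d\chi\ge0$. Taking normalized restrictions of Lebesgue measure and of $H_v$, we find that $W\ge0$ almost everywhere on $X$ for both measures. So $W=0$ holds $H_v$-almost everywhere, and $W\le0$ on $S$ by lower semicontinuity. These are Frostman's conditions.

2\. The proof of Lemma 3 applies to $H=H_v$, with $\gamma(H)=0$ and $H''=H'$. Condition B for measures of finite energy, and the finiteness of $\|H_v\|$, follow from (4). The inequality in C holds for $H_v$ as in Example (a), because $\iint|x-y|^sdH_v\,dH_v<\infty$. Thus (11) holds for all $\rho<r$. As in Theorem 2, the lower local dimension is at least $r-s$ almost everywhere in $X^\circ$.

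By (i) and (ii), it remains to prove that $S\cap Y$ almost surely has upper box dimension at most $r-s$, for each fixed compact $Y\subset X^\circ$.

3\. Fix $0<\epsilon<1$, and choose $\rho<r$ with $\rho(1+\epsilon)>r$. Let $\Omega_A$ be the event that $\max|v|\le A$ and that $v\in\Lambda^\rho$ with constant $A$. These events exhaust a set of probability one. On $\Omega_A$, the numbers $\Psi(H_v)$ and $|\lambda|$ are bounded in terms of $A$. Constants below may depend on $A$, $Y$, $\epsilon$ and $\rho$.

Put $\beta=\min(2,n+s)$, and let $\pi_\delta$ be the rotation invariant $\beta$-stable law with scale $\delta$. Then $K*\pi_\delta\le K$, for the following reasons [23].

- If $\beta=2$, then $K$ is superharmonic.
- If $\beta<2$ and $s<0$, then $K$ is a multiple of the Green function of the $\beta$-stable process.
- In the remaining case $n=1$, $s=0$, we have $K*\pi_\delta(x)=-\log|x+i\delta|$.

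Since $\rho<\beta$, we also have $\int|z|^\rho d\pi_\delta(z)=C\delta^\rho$.

Let $\Omega_A$ hold and let $x^0\in S\cap Y$. The symmetry of $\pi_\delta$ and $W(x^0)\le0$ give

$$\int W(x^0+z)\,d\pi_\delta(z)\le C\delta^\rho .$$

If $x^0+z\notin X$, then $|z|$ is bounded away from zero, and so $W(x^0+z)\ge-C|z|^\rho$. The same bound $C\delta^\rho$ therefore holds for the integral over $\{z:x^0+z\in X\}$. On this set $W\ge0$ almost everywhere, and the density of $\pi_\delta$ is at least $c\delta^{-n}$ on $B(0,\delta)$. Hence, for small $\delta$, the uniform distribution $\chi$ on $B(x^0,\delta)$ satisfies

$$\int W\,d\chi\le C\delta^\rho,\qquad \Psi(\chi-H_v)\le\Psi(\chi)+\Psi(H_v)\le C\delta^s\log(1/\delta). \tag{14}$$

4\. Divide $\mathbb T$ into cubes $Q$ of small side $\ell=2^{-j}$, and put $\delta=\ell^{1+\epsilon}$. By scaling a fixed bump, choose smooth functions $\psi_Q$ with $0\le\psi_Q\le\ell^r$, equal to $\ell^r$ on the concentric cube $3Q$ and supported in $5Q$. Their Sobolev norms of order $r+n/2$ are bounded uniformly in $\ell$ and $Q$.

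Suppose that $\Omega_A$ holds and that $Q$ contains a point $x^0\in S\cap Y$. Let $H'=H_{v-\psi_Q}$. We use first the optimality of $H_v$, and then the optimality of $H'$ against $(1-\alpha)H_v+\alpha\chi$. By (13) and (14),

$$J_v(H_v)-\ell^rH'(5Q)\le J_{v-\psi_Q}(H')\le J_v(H_v)+C\alpha\delta^\rho+C\alpha^2\delta^s\log(1/\delta)-\alpha\ell^r .$$

For small $\ell$ we have $C\delta^\rho\le\ell^r/2$. Choose $\alpha=\ell^r\delta^{-s}/(4C\log(1/\delta))$, which is at most 1. Since $0\le-s<n$, we get for small $\ell$

$$H_{v-\psi_Q}(5Q)\ge\alpha/4\ge\theta:=\ell^{\,r-s+(n+1)\epsilon}. \tag{15}$$

5\. Let $p_Q=\mathbb P(H_v(5Q)\ge\theta)$. The cubes $5Q$ have bounded overlap and $H_v$ has mass one, so $\sum_Qp_Q\le C/\theta$.

The functions $\psi_Q$ are bounded in the Cameron–Martin space of $\sigma\xi_r$. By the Cameron–Martin theorem [24], the law of $v-\psi_Q$ has a density with respect to the law of $v$, and each moment of this density is bounded uniformly in $\ell$ and $Q$. By Hölder's inequality, the event $H_{v-\psi_Q}(5Q)\ge\theta$ thus has probability at most $Cp_Q^{1-\epsilon}$.

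Let $N_\ell$ be the number of cubes which meet $S\cap Y$. From (15) and Hölder's inequality for the sum over the $\ell^{-n}$ cubes,

$$\mathbb E\big(1_{\Omega_A}N_\ell\big)\le C\sum_Qp_Q^{1-\epsilon}\le C\ell^{-n\epsilon}\theta^{-1}=C\ell^{-(r-s)-(2n+1)\epsilon}.$$

The Borel–Cantelli lemma bounds the upper box dimension of $S\cap Y$ by $r-s+(2n+1)\epsilon$, almost surely on $\Omega_A$. Let $A\to\infty$ and then $\epsilon\to0$. ∎

**Remark.** For $n\ge2$ and $s=2-n$, the function $2K*H_v-\lambda$ solves the classical obstacle problem in $X^\circ$ with obstacle $-v$. The measure $H_v$ is a multiple of minus its Laplacian, and its interior support, when nonempty, has local box and Hausdorff dimension $n-2+r$. For $n=1$, $s=0$ and $r\le1$, the theorem gives dimension $r$ for the logarithmic equilibrium measure in a Gaussian external field.

Several questions remain open. At $r=s$ we have not decided whether the support is finite. For $r>2$, Theorems 1 and 2 give bounds which need not agree. Finally, Lemma 4 starts from the optimal distribution, so it does not provide an algorithm which attains the rate $\varepsilon_N$.
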